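# A Leave-one-out Proof of the Equivalence of Boundary-free Kernel-smoothed and Standard Goodness-of-fit Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Fauzi and Maesono (2020) smoothed the Kolmogorov-Smirnov and Cramér-von Mises statistics after a bijective transformation of the data. Their main result is that, under the null hypothesis, the smoothed statistics are asymptotically equivalent to the standard ones. We give a short proof that uses no empirical process theory. The uniform distance between the smoothed and empirical distribution functions is controlled by $n$ leave-one-out sums, and Markov's inequality handles each of them. This gives the Kolmogorov-Smirnov equivalence at the $\sqrt n$ scale, almost surely. The Cramér-von Mises equivalence follows from one variance bound. We also show that our bias conditions are necessary, and that the uniform control of the bias tacitly used in the original argument does not follow from smoothness alone.

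## 1. Introduction

A goodness-of-fit test is convenient when its critical values do not depend on the distribution being tested. The Kolmogorov-Smirnov (KS) and Cramér-von Mises (CvM) tests have this property, and one would like their smoothed versions to keep it in large samples.

Let $X_1,X_2,\dots$ be independent observations in an open interval $\Omega\subseteq\mathbb R$, with continuous distribution function $F_X$. Write $F_n(x)=n^{-1}\sum_{i=1}^nI(X_i\le x)$. The standard statistics for $H_0:F_X=F$ are
$$
KS_n=\sup_x|F_n(x)-F(x)|,\qquad CvM_n=n\int[F_n(x)-F(x)]^2\,\mathrm dF(x).
$$
Fauzi and Maesono (2020) replaced $F_n$ by a kernel estimator $\widetilde F_X$ that puts no mass outside $\Omega$, obtaining statistics $\widetilde{KS}$ and $\widetilde{CvM}$. Their Theorems 3.2 and 3.3 state that, under $H_0$,
$$
|KS_n-\widetilde{KS}|\to_p0,\qquad |CvM_n-\widetilde{CvM}|\to_p0 .
$$
Their proof of the second statement assumes a bandwidth $h=o(n^{-1/4})$. Their proof of the first claims the rate $o_p(n^{-1/2})$. This rate is the substantial part, because it is what justifies using the Kolmogorov table.

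For the rate they quote the estimate $\sup|\widetilde F_X-F_n|=o_p(n^{-1/2})$ from Omelka *et al*. (2009), who refer in turn to Lemma 7 of Fermanian *et al*. (2004). Such estimates belong to the theory of smoothed empirical processes, where the role of the bias is well known; see Winter (1979), Yukich (1989), and, for almost sure results, Fernholz (1991). The shortest earlier argument we know is that of van der Vaart (1994). It writes the centred smoothed process as an average of translates of the empirical process and then invokes asymptotic equicontinuity, so the work lies in the tightness part of Donsker's theorem. Beutner and Zähle (2023) also start from weak convergence of the unsmoothed process. Giné and Nickl (2009) and Mason and Swanepoel (2013) obtain finer results from general inequalities for empirical processes.

Our proof does not need the oscillations of the empirical process at all. By monotonicity, it suffices to compare $\widetilde F_X$ and $F_n$ at the observations. This is the familiar way to compute a KS distance, and Hjort and Walker (2026, section 3.2) note it as a way to compute the present one. We use it as the proof: given one observation, the difference at that observation is a sum of independent bounded variables with small variance. Bernstein's classical moment generating function argument then finishes the job. No grid, chaining, entropy bound or weak convergence is involved. For CvM we keep the second-moment approach of Fauzi and Maesono, but a single inequality replaces their moment expansions.

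Section 2 compares the two estimators, section 3 treats the tests, and section 4 gives examples. The proofs of the theorems are in the appendix.

## 2. Boundary-free kernel distribution function estimator

We assume the following throughout.

- **A1.** The kernel $K$ is a symmetric probability density with $\mu_2=\int v^2K(v)\,\mathrm dv<\infty$.
- **A2.** The nonrandom bandwidth $h=h_n>0$ tends to $0$.
- **A3.** The function $g$ is an increasing bijection from $\mathbb R$ onto $\Omega$.

Conditions C1-C5 of Fauzi and Maesono consist of these together with continuity of $K$, $nh\to\infty$, and twice differentiability of $g$ and of the density $f_X$. With $W(u)=\int_{-\infty}^uK(v)\,\mathrm dv$, their estimator is
$$
\widetilde F_X(x)=\frac1n\sum_{i=1}^nW\left(\frac{g^{-1}(x)-g^{-1}(X_i)}h\right),\qquad x\in\Omega,
$$
extended by $0$ to the left of $\Omega$ and by $1$ to the right.

As they do, we pass to $Y_i=g^{-1}(X_i)$. Put
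$$
G=F_X\circ g,\qquad G_n=F_n\circ g,\qquad \widehat G=\widetilde F_X\circ g.
$$
Then $G$ is the continuous distribution function of the $Y_i$, $G_n$ is their empirical distribution function, and
$$
\widehat G(y)-G_n(y)=\frac1n\sum_{i=1}^nD_i(y),\qquad D_i(y)=W\left(\frac{y-Y_i}h\right)-I(Y_i\le y). \tag{1}
$$
Let $\|\cdot\|_\infty$ be the supremum norm and $\|\cdot\|_2$ the norm of $L^2(\mathrm dG)$. We need only two quantities,
$$
b_n(y)=E[D_1(y)],\qquad a_n=\sup_yE|D_1(y)|.
$$
The first is the bias of $\widetilde F_X$ at $g(y)$. The second bounds $E[D_1(y)^2]$, because $|D_1|\le1$.

Let $V$ have density $K$ and be independent of the data, and let $\omega(s)=\sup_y[G(y+s)-G(y)]$. Since $D_1(y)$ is the average over $V$ of $I(Y_1\le y-hV)-I(Y_1\le y)$, we have $b_n(y)=E[G(y-hV)]-G(y)$ and
$$
\|b_n\|_2\le\|b_n\|_\infty\le a_n\le E[\omega(h|V|)]\to0. \tag{2}
$$
The limit follows from uniform continuity of $G$ and bounded convergence.

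The following inequality takes the place of empirical process theory.

**Theorem 2.1.** *For all $n\ge1$, $t>0$ and $0<\lambda\le1$,*
$$
P\left(\|\widetilde F_X-F_n\|_\infty>t+\frac1{2n}\right)\le2n\exp\{-n\lambda(t-\|b_n\|_\infty-\lambda a_n)\}.
$$

**Remark 2.2.** Under C1-C5, the bias coefficient of Fauzi and Maesono is
$$
c_1(x)=g''(g^{-1}(x))f_X(x)+[g'(g^{-1}(x))]^2f_X'(x)=G''(g^{-1}(x)).
$$
Suppose that $|c_1|\le M$. Taylor's formula gives $G'(y)\le G(y+1)-G(y)+M/2\le1+M/2$, so $a_n=O(h)$ by (2). Since $E[V]=0$, it also gives $\|b_n\|_\infty\le M\mu_2h^2/2$.

The next result is needed only to extend the KS rate beyond the setting of this remark.

**Theorem 2.3.** *There is a constant $C_K$, depending only on $K$, such that $a_n\le C_K\|b_n\|_\infty^{1/2}$.*

## 3. Boundary-free kernel-smoothed KS and CvM tests

The smoothed statistics are
$$
\widetilde{KS}=\sup_x|\widetilde F_X(x)-F(x)|,\qquad \widetilde{CvM}=n\int[\widetilde F_X(x)-F(x)]^2\,\mathrm dF(x).
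$$
Under $H_0$, the substitution $x=g(y)$ gives
$$
\begin{aligned}
KS_n&=\|G_n-G\|_\infty,&\qquad CvM_n&=n\|G_n-G\|_2^2,\\
\widetilde{KS}&=\|\widehat G-G\|_\infty,&\qquad \widetilde{CvM}&=n\|\widehat G-G\|_2^2 .
\end{aligned} \tag{3}
$$
The two equivalences take the following form.

**Theorem 3.1.** *Under $H_0$, $|KS_n-\widetilde{KS}|\to_{a.s.}0$. If also $\sqrt n\|b_n\|_\infty\to0$, then*
$$
\sqrt n\,|KS_n-\widetilde{KS}|\le\sqrt n\,\|\widetilde F_X-F_n\|_\infty\to_{a.s.}0 .
$$

**Theorem 3.2.** *Under $H_0$, with $\rho_n=a_n+n\|b_n\|_2^2$,*
$$
E|CvM_n-\widetilde{CvM}|\le\rho_n+2\sqrt{\rho_n/6}.
$$
*In particular, if $\sqrt n\|b_n\|_2\to0$, then $|CvM_n-\widetilde{CvM}|\to0$ in mean and in probability.*

**Remark 3.3.** The original CvM proof takes $h=o(n^{-1/4})$ and integrates the bound $b_n=O(h^2)$ as though it were uniform. When it is uniform, as in Remark 2.2, both of our bias conditions hold. Conditions C1-C5 by themselves give only a pointwise bound. Section 4.2 shows that the CvM equivalence and the KS rate can both fail if nothing beyond C1-C5 and $h=o(n^{-1/4})$ is assumed.

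Our bias conditions exclude only cases in which the conclusions are false.

**Theorem 3.4.** *Assume $H_0$.*

1. *If $\sqrt n|KS_n-\widetilde{KS}|\to_p0$, then $\sqrt n\|b_n\|_\infty\to0$.*
2. *If $|CvM_n-\widetilde{CvM}|\to_p0$, then $\sqrt n\|b_n\|_2\to0$.*

This converse is not used in proving Theorems 3.1 and 3.2.

## 4. Examples

### 4.1 Models of the original numerical studies

The coefficient $c_1$ is bounded for every distribution and transformation simulated by Fauzi and Maesono.

- On $(0,1)$, the inverse probit and inverse logit have bounded first and second derivatives. The uniform and beta densities used there are polynomials.
- On $(0,\infty)$ with $g(y)=e^y$, we have $c_1(x)=xf_X(x)+x^2f_X'(x)$. This is bounded for the $Gamma(2,2)$, $Weibull(2,2)$, log-normal and absolute-normal densities.
- Their other transformation of $(0,\infty)$ is $g(y)=-\log(1-\Phi(y))$, where $\Phi$ is the standard normal distribution function and we read their $\gamma(x)$ as $1-e^{-x}$. The normal tail expansion shows that $g''$ and $(g')^2/(1+g)$ are bounded. For the same four densities, $f_X(x)$ and $(1+x)f_X'(x)$ are bounded.

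Thus $h=o(n^{-1/4})$ suffices for all conclusions of Theorems 3.1 and 3.2 in these models.

### 4.2 A smooth model in which the equivalence fails

Take $\Omega=(0,\infty)$, $g(y)=e^y$, the Gaussian kernel, $h=n^{-1/3}$, and $F(x)=F_X(x)=G(\log x)$, where
$$
G(y)=\sum_{k=1}^\infty2^{-k}\Phi\big(16^k(y-k)\big).
$$
The series and all its differentiated series converge locally uniformly, so C1-C5 hold.

For large $n$, choose $k$ with $64^k\le n<64^{k+1}$. The interval $J=[k-16^{-k},k+16^{-k}]$ has probability $p=P(Y_1\in J)\ge2^{-k-1}$. The function $E[\widehat G]=G+b_n$ is Lipschitz with constant at most $1/h<4^{k+1}$, so on $J$ it stays within $4^{1-k}=o(p)$ of a constant $c$. The substitution $u=G(y)$ gives $\int_J(G-c)^2\,\mathrm dG\ge p^3/12$. By the triangle inequality, for large $n$,
$$
\|b_n\|_2\ge\sqrt p\left(\frac p{\sqrt{12}}-4^{1-k}\right)\ge\frac{p^{3/2}}4,
\qquad\text{so}\qquad n\|b_n\|_2^2\ge\frac{8^k}{128}\to\infty .
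$$
Since $0\le W\le1$, we have $nE\|\widehat G-E[\widehat G]\|_2^2\le1/4$. Therefore
$$
\sqrt n\,\widetilde{KS}\ge\widetilde{CvM}^{1/2}\ge\sqrt n\|b_n\|_2-O_p(1)\to_p\infty .
$$
With the standard critical values, both smoothed tests reject this true null hypothesis with probability tending to one.

## 5. Conclusion

The equivalence of the smoothed and standard tests follows from elementary bounds on the summands in (1). A variance bound gives the CvM result, and an exponential bound at the $n$ observations gives the KS result. The argument strengthens convergence in probability to convergence in mean for CvM and to almost sure convergence for KS. Under A1-A3 it covers every case in which the respective equivalence holds.

## Appendix

### Proof of Theorem 2.1

Let $S_j=\sum_{i\ne j}D_i(Y_j)$ and $S=\max_j|S_j|$. Almost surely there are no ties. Since $D_j(Y_j)=W(0)-1=-1/2$, equation (1) gives
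$$
n\widehat G(Y_j)=k-\tfrac12+S_j\qquad\text{when $Y_j$ has rank $k$.}
$$
If $G_n(y)=k/n$, then $y$ lies between the observations of ranks $k$ and $k+1$. As $\widehat G$ is nondecreasing,
$$
k-\tfrac12-S\le n\widehat G(y)\le k+\tfrac12+S .
$$
For $k=0$ or $k=n$, the bound $0\le\widehat G\le1$ replaces the missing observation. Hence $\|\widetilde F_X-F_n\|_\infty=\|\widehat G-G_n\|_\infty\le(S+\frac12)/n$.

Because $e^u\le1+u+u^2$ for $|u|\le1$, for every $y$ we have
$$
E\big[e^{\pm\lambda D_1(y)}\big]\le1+\lambda\|b_n\|_\infty+\lambda^2a_n\le\exp\{\lambda\|b_n\|_\infty+\lambda^2a_n\}.
$$
Given $Y_j=y$, the $n-1$ terms of $S_j$ are independent copies of $D_1(y)$. Markov's inequality therefore gives
$$
P(\pm S_j>nt)\le\exp\{-n\lambda t+n\lambda\|b_n\|_\infty+n\lambda^2a_n\}.
$$
Summing over $j$ and the two signs bounds $P(S>nt)$ as required. ∎

### Proof of Theorem 2.3

We use a Landau-type interpolation argument: a nonnegative function with small integral and small slope is small. Let
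$$
L(u)=E[(V-|u|)_+],\qquad q(y)=E\left[L\left(\frac{y-Y_1}h\right)\right]\ge0 .
$$
The function $L$ is Lipschitz. By symmetry of $V$, $\int L(u)\,\mathrm du=\mu_2/2$ and $L'(u)=W(u)-I(u\ge0)$ for $u\ne0$. Fubini's theorem then gives
$$
\int q(y)\,\mathrm dy=\frac{h\mu_2}2,\qquad q(z)-q(y)=\frac1h\int_y^zb_n(s)\,\mathrm ds .
$$
In particular, $q$ is not constant, so $\beta=\|b_n\|_\infty>0$.

For each $y$, the graph of $q$ lies above the triangle with apex $(y,q(y))$ and slopes $\pm\beta/h$. This triangle has area $hq(y)^2/\beta$, so $q(y)^2\le\mu_2\beta/2$.

Fix $c>0$ with $L(c)>0$. Since $q(y)\ge L(c)P(|Y_1-y|\le ch)$, we get $\omega(ch)\le\sqrt{\mu_2\beta/2}/L(c)$. Finally, $\omega$ is nondecreasing and subadditive, so (2) gives
$$
a_n\le\left(1+\frac{E|V|}c\right)\omega(ch)\le C_K\sqrt\beta .\qquad∎
$$

### Proof of Theorem 3.1

The triangle inequality gives $|KS_n-\widetilde{KS}|\le\|\widetilde F_X-F_n\|_\infty$. Fix $\varepsilon>0$.

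For the first claim, take $t=\varepsilon$ and $\lambda=1$ in Theorem 2.1. By (2), the bound is $2n\exp\{-n(\varepsilon-o(1))\}$.

For the second, take $t=\varepsilon n^{-1/2}$ and $\lambda=n^{-1/4}$. The bound is
$$
2n\exp\{-n^{1/4}(\varepsilon-\sqrt n\|b_n\|_\infty-n^{1/4}a_n)\}=2n\exp\{-n^{1/4}(\varepsilon-o(1))\}.
$$
Here $n^{1/4}a_n\to0$ by Theorem 2.3, or directly by Remark 2.2 when $c_1$ is bounded and $h=o(n^{-1/4})$.

Both bounds are summable in $n$, and the Borel-Cantelli lemma proves both claims. ∎

### Proof of Theorem 3.2

Let $R_n=\sqrt n\|\widehat G-G_n\|_2$. By (1) and (3),
$$
E[R_n^2]=\int\big(Var[D_1(y)]+nb_n(y)^2\big)\,\mathrm dG(y)\le\rho_n,\qquad E[CvM_n]=\int G(1-G)\,\mathrm dG=\frac16 .
$$
The triangle inequality gives $|\widetilde{CvM}^{1/2}-CvM_n^{1/2}|\le R_n$, and so
$$
|\widetilde{CvM}-CvM_n|\le R_n^2+2R_n\,CvM_n^{1/2}.
$$
Take expectations and apply the Cauchy-Schwarz inequality. The last assertion follows because $a_n\to0$ by (2). ∎

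### Proof of Theorem 3.4

Write $\sqrt n(\widehat G-G)=A_n+U_n+B_n$, where $A_n=\sqrt n(G_n-G)$ and $B_n=\sqrt n\,b_n$. By (1) and (2), the remainder $U_n$ is centred and $\sup_yE[U_n(y)^2]\le a_n\to0$.

*Part 1.* Suppose that $\|B_n\|_\infty\not\to0$. Then there are $c>0$ and points $y_n$ with $|B_n(y_n)|\ge4c$ along a subsequence. Along it,
$$
\sqrt n(\widetilde{KS}-KS_n)\ge4c-2\sqrt n\,KS_n-|U_n(y_n)|,
$$
and $U_n(y_n)\to_p0$. Kolmogorov's (1933) theorem, which we use only here, states that for continuous $F=F_X$ and $c>0$,
$$
P(\sqrt n\,KS_n\le c)\to\frac{\sqrt{2\pi}}c\sum_{k=1}^\infty e^{-(2k-1)^2\pi^2/(8c^2)}>0 .
$$
Thus $P(\sqrt n(\widetilde{KS}-KS_n)\ge c)$ does not tend to $0$, which contradicts the hypothesis.

*Part 2.* The process $Z_n=A_n+U_n$ is centred, and $E\|Z_n\|_2^2$ is bounded. By hypothesis, $\widetilde{CvM}=CvM_n+o_p(1)=O_p(1)$. Since $\|B_n\|_2\le\widetilde{CvM}^{1/2}+\|Z_n\|_2$, the nonrandom sequence $\|B_n\|_2$ is bounded.

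Moreover $\|U_n\|_2\to_p0$, so $\|Z_n\|_2^2-CvM_n\to_p0$. Therefore
$$
T_n=\widetilde{CvM}-\|Z_n\|_2^2=\|B_n\|_2^2+2\int Z_nB_n\,\mathrm dG\to_p0 .
$$
By the Cauchy-Schwarz inequality, $E[T_n^2]$ is bounded. Hence $(T_n)$ is uniformly integrable, and $n\|b_n\|_2^2=E[T_n]\to0$. ∎
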